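\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rs}{R^{\star}}
\newcommand{\Ru}{R_{\mathrm{u}}^{\star}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Square-Root Law for the Gain of Coded Cache Placement\\ with Correlated Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wan, Tuninetti and Piantanida used index coding to bound the load of a shared-link caching system with uncoded cache placement, and formulated their bound for any joint distribution of the demands. For the worst-case load over all demands, and for independent uniform demands, coded placement is known to improve on their bound by a factor of at most about two. This paper asks how large the improvement can be when the demands are correlated. Files have equal size, caches have equal size, and the demand distribution is known at placement.

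First, a system with $K=N(N-1)/2$ users and $N\geq4$ files is given in which each demand is uniformly distributed, the optimal load is one file, and every uncoded placement needs at least $(N-1)/2$ files. Second, a converse bound for arbitrary, possibly nonlinear, placement and delivery is derived. It shows that for every demand distribution the optimal load $\Ru$ with uncoded placement and the unrestricted optimal load $\Rs$ satisfy $\Ru\leq105\sqrt{K\Rs}$. For every $1\leq R\leq K$, this is tight up to a constant factor over the systems with $\Rs\leq R$.

Consequently, when the optimal load is at least one file, the largest gain of coded placement is $\Theta(\min\{N,\sqrt K\})$. These statements also hold for the worst-case load over an arbitrary set of demand vectors. If the average load may be arbitrarily small, the largest gain lies between $K/4$ and $K$.
\end{abstract}

\section{Introduction}

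\IEEEPARstart{U}{sers} of a content network seldom choose independently of one another. A release, a live event or a recommendation moves many requests at once, and different users react to the same event in different ways. A server that fills the caches in advance may know these patterns without knowing which of them will occur.

We study this situation in the shared-link model of Maddah-Ali and Niesen (MAN)~\cite{man}, with $N$ files and $K$ users. Wan, Tuninetti and Piantanida (WTP)~\cite{wtp} determined the optimal worst-case load when caches hold plain copies of file bits. They concluded that further progress needs coded placement, and noted that by~\cite{yma2} such progress is limited to a factor of about two. In~\cite[Section~III-D]{wtp} they also wrote their converse as a linear program for an arbitrary distribution of the demand vector. \emph{This paper shows that in that generality the factor of two is replaced by a factor of order $\sqrt K$, as long as the optimal load is at least one file, and that no scheme can gain more.}

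\subsection{Past Work}

\paragraph*{Uncoded placement}
The converse in~\cite{wtp} combines many instances of the acyclic bound for index coding~\cite{arbab}. Yu, Maddah-Ali and Avestimehr~\cite{yma1} characterized both the worst-case load and the average load for independent uniform demands.

\paragraph*{Coded placement}
Storing sums of bits of different files already helps with two users and two files~\cite{man}. The idea was extended in~\cite{cfl,tianchen}, and the caches in our examples are sums of the same kind. For the two load criteria above, the gain is at most $2.00884$~\cite{yma2}. Coded and uncoded placements have recently been compared when some users may be offline~\cite{hotplug}.

\paragraph*{Other demand models}
For independent demands with a common popularity distribution, uncoded placement is optimal up to constant multiplicative and additive gaps~\cite{zlw}. The case of two users and two files was solved for every demand distribution in~\cite{changwang}. Restricted sets of demand vectors arise in demand-private caching, see for instance~\cite{private}. An unbounded gain under user-dependent demand sets was found in~\cite{unselfish}, but it compares two classes of uncoded placements. We know of no earlier unbounded separation between coded and uncoded placement for a shared link with one cache per user.

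\paragraph*{Converse bounds for any placement}
The cut-set bound of~\cite{man} lets a group of users observe the broadcasts for several demand vectors. It was sharpened through Han-type inequalities in~\cite{stc,wbw,yma2}. Closest to our converse is the bound of Hachem, Karamchandani and Diggavi~\cite{hkd}, in which the number of broadcasts varies with the popularity level of the files. We borrow that idea. In our bound the number of broadcasts depends on both the user and the file, and the caches of different users are never merged.

\subsection{Main Contributions}

Let $\Rs$ be the optimal average load and $\Ru$ the optimal average load with uncoded placement. Table~\ref{tab} lists the orders of the largest possible ratio. More precisely, we give the following.

\begin{table}[t]
\centering
\caption{Largest gain $\Ru/\Rs$ with equal files and equal caches.}
\label{tab}
\begin{tabular}{|l|c|c|}
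\hline
Demands & Gain & Source\\
\hline\hline
Independent and uniform & $\leq2.00884$ & \cite{yma2}\\
\hline
Any joint law with $\Rs\geq1$ & $\Theta(\min\{N,\sqrt K\})$ & Corollary~\ref{cor}\\
\hline
Any joint law with $\Rs>0$, any $N$ & $\Theta(K)$ & Corollary~\ref{cor}\\
\hline
\end{tabular}
\end{table}

\begin{enumerate}
\item \emph{Systems in which coded placement is far better.}
In Section~\ref{sec:sep} we construct systems where a cache holding one XOR of two files beats every uncoded placement by a factor of order $\sqrt K$. For every constant $c$, a variant keeps a gain polynomial in $K$ even if the uncoded caches are $c$ times larger. A third family has gain $K/4$ at a very small load.

\item \emph{A matching converse for arbitrary placement.}
In Section~\ref{sec:conv} we prove $\Ru\leq105\sqrt{K\Rs}$ for every demand distribution. The uncoded scheme uses exactly the same cache size as the coded one, and no logarithmic factor is lost.
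\end{enumerate}

\subsection{Paper Outline}
Section~\ref{sec:model} gives the model and the known tools. Section~\ref{sec:sep} contains the separations and Section~\ref{sec:conv} the converse. Section~\ref{sec:end} concludes. The lemmas are proved in the appendices.

\section{System Model and Some Known Results}
\label{sec:model}

\subsection{Notation}
We write $[a:b]=\{a,\ldots,b\}$ and $[n]=[1:n]$, and $\oplus$ is bit-wise XOR. Entropies and mutual informations are measured in files, that is, they are divided by the file length $B$. We abbreviate $(F_1,\ldots,F_{n-1})$ by $F_{<n}$.

\subsection{The Caching Problem with Correlated Demands: Definition}

A system is specified by $(N,K,M,Q)$, where $Q$ is a probability distribution on $[N]^K$.
\begin{itemize}
\item The server has independent files $F_1,\ldots,F_N$, each uniform on $\{0,1\}^B$.
\item In the placement phase, user $k$ stores an arbitrary function $Z_k$ of the files, of at most $MB$ bits. The placement may depend on $Q$.
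\item In the delivery phase, a demand vector $\dv\sim Q$, independent of the files, is announced to everyone. The server broadcasts a function $X_\dv$ of the files, of $\lceil R_\dv B\rceil$ bits. User $k$ estimates $F_{d_k}$ from $(X_\dv,Z_k)$.
\item The loads $(R_\dv)$ are achievable if, along a sequence of schemes with $B\to\infty$, the error probability $P_{\rm e}$ tends to zero. Here $P_{\rm e}$ is the largest probability, over $\dv$ in the support of $Q$, that some user errs.
\item $\Rs$ is the infimum of $\E[R_\dv]$ over achievable loads.
\end{itemize}

\begin{defn}
A placement is \emph{uncoded} if each $Z_k$ consists of the library bits in a fixed set of positions. The infimum of $\E[R_\dv]$ over such placements, with arbitrary delivery, is $\Ru$.
\end{defn}

We write $\Rs(M)$ and $\Ru(M)$ when the cache size needs to be shown, and put $P_k(n)=\Pr[d_k=n]$. With $\epsilon=P_{\rm e}+1/B$, Fano's inequality and the length of the broadcast give
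\begin{equation}
H(F_{d_k}|X_\dv,Z_k)\leq\epsilon,\qquad H(X_\dv)\leq R_\dv+\epsilon.
\label{eq:fano}
\end{equation}

\subsection{Uncoded Placement: MAN Achievability}
\label{sec:man}

We use the scheme of~\cite{dec} in the following form. Take any $K'$ users, any set of files, and $p\in(0,1]$. Split each of these files into subfiles indexed by sets $\Wc$ of users, of relative size $p^{|\Wc|}(1-p)^{K'-|\Wc|}$, and store subfile $\Wc$ at the users in $\Wc$. Each user then holds a fraction $p$ of each file. One XOR for each nonempty set of users serves any demands for these files, with load at most $(1-p)/p$.

\subsection{Uncoded Placement: Acyclic Converse Bound}

Let $F_{n,\Wc}$ denote the bits of $F_n$ stored at exactly the users in $\Wc$. By passing to a subsequence, we may assume that $|F_{n,\Wc}|/B$ tends to a limit $f_{n,\Wc}$. The bound of~\cite[Lemma~1 and Section~III-D]{wtp} states that, if users $u_1,\ldots,u_s$ have distinct demands in $\dv$, then
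\begin{equation}
R_\dv\geq\sum_{i\in[s]}\ \sum_{\Wc\subseteq[K]\setminus\{u_1,\ldots,u_i\}}f_{d_{u_i},\Wc}.
\label{eq:acyclic}
\end{equation}
It is written there for sequences that cover all demanded files, and any shorter sequence can be completed to such a sequence. We need only the following consequence, proved in Appendix~\ref{app:basic}.

\begin{lem}
\label{lem:acyclic}
Suppose that user $k$ stores a fraction $m_{k,n}$ of file $n$, uncoded. Let $\dv$ be any random demand vector in the support of $Q$, and let $\Ac$ be a random set of users whose demands in $\dv$ are distinct. Define
\begin{align*}
w_k(n)={}&\Pr[k\in\Ac,\ d_k=n]\\
&+\tfrac12\Pr[k\in\Ac,\ d_j=n\text{ for some }j\in\Ac\setminus\{k\}].
\end{align*}
Then $\E[R_\dv]\geq\E|\Ac|-\sum_{k,n}w_k(n)\,m_{k,n}$.
\end{lem}

\subsection{Arbitrary Placement: Cut-Set Bound}

The next lemma is a standard form of the cut-set argument, cf.~\cite{man,wbw}. Its proof is also in Appendix~\ref{app:basic}.

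\begin{lem}
\label{lem:cut}
For any achievable loads and any set $\Uc$ of users, there are $c(n)\in[0,1]$ with $\sum_nc(n)\leq|\Uc|M$ such that, for all $\dv$ in the support of $Q$,
\[
R_\dv\geq\sum_{n\in\{d_k:\,k\in\Uc\}}\big(1-c(n)\big).
\]
\end{lem}

Apply the lemma with $\Uc=\{k\}$. If user $k$ stores a fraction $c(n)$ of each file $n$, it can be served alone with load at most $R_\dv$. Serving the users one at a time gives
\begin{equation}
\Ru\leq K\Rs.
\label{eq:trivial}
\end{equation}

\section{Systems with a Large Gain from Coded Placement}
\label{sec:sep}

\subsection{Theorem Statement}

\begin{thm}
\label{thm:sep}
\leavevmode
\begin{enumerate}
\item[(a)] For integers $r\geq2$ and $g\geq1$ there is a system with $K=g\binom r2$, $N=gr$ and $M=1$ such that
\[
\Rs\leq g,\qquad\Ru\geq g(r-1)/2.
\]
If $g=1$, every $d_k$ is uniform on $[N]$. If in addition $r\geq4$, then $\Rs=1$.
\item[(b)] For integers $r\geq h\geq2$ there is a demand distribution with $K=\binom rh$ and $N=r+1$ such that $\Rs(1)\leq2$ and, for all $M\geq0$,
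\[
\Ru(M)\geq\frac2h\Big(1-\frac Mh\Big)(r-h+1).
\]
\item[(c)] For every $K\geq2$ there is a system with $N=K2^{K-1}$ and $M=N/2$ such that $\Rs\leq1/K^2$ and $\Ru\geq1/(4K)$.
\end{enumerate}
\end{thm}

\subsection{An Example}

Let $N=4$ and $M=1$, and name six users after the pairs $12,13,14,23,24,34$. An event $s$ is uniform on $[4]$. A user whose pair contains $s$ asks for the other file of its pair, and we call it \emph{active}. Every other user asks for $F_s$. The four demand vectors are
\[
\begin{array}{c|cccccc}
s&12&13&14&23&24&34\\\hline
1&2&3&4&1&1&1\\
2&1&2&2&3&4&2\\
3&3&1&3&2&3&4\\
4&4&4&1&4&2&3
\end{array}
\]
Each column is uniform, and each row contains all four files. Nevertheless one transmission suffices: user $ab$ stores $F_a\oplus F_b$, and the server sends $F_s$.

Now let the placement be uncoded, and apply Lemma~\ref{lem:acyclic} to the three active users. User $12$ is active and asks for $F_1$ with probability $1/4$, and no other active user asks for $F_1$ while user $12$ is active. Hence $w_{12}(1)=1/4$. With probability $1/2$ user $12$ is active, and then another active user asks for $F_3$. Hence $w_{12}(3)=1/4$ as well. By symmetry all weights equal $1/4$, so $\Ru\geq3-6/4=3/2$.

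With $N$ files the coded load stays at one, while the number of active users is $N-1$. Already for $N=6$ and $K=15$ the gain is at least $5/2$.

\subsection{Proof of Theorem~\ref{thm:sep}}

\paragraph*{Part (a)}
Divide the library into $g$ blocks of $r$ files, and create one user for each pair of files in the same block. In each block, independently, draw a uniform file $s$ and assign the demands as in the example. Storing the XOR of each pair and sending the $g$ drawn files gives load $g$.

Let $\Ac$ be the set of the $g(r-1)$ active users, whose demands are distinct. A user $k=\{a,b\}$ is active with probability $2/r$. As in the example, $w_k(a)=w_k(b)=1/r$. For any other file $n$ we have $w_k(n)\leq\frac12\cdot\frac2r$. Lemma~\ref{lem:acyclic} yields
\[
\Ru\geq g(r-1)-K/r=g(r-1)/2.
\]

Let $g=1$. The map $s\mapsto d_{\{a,b\}}$ is the transposition of $a$ and $b$, so each demand is uniform. For $r\geq4$, apply Lemma~\ref{lem:cut} to the users $\{1,2\}$ and $\{3,4\}$. Each of the first four files is demanded by one of these users with probability $2/r$, and each other file with probability $1/r$. Therefore $\Rs\geq(1+4/r)-2\cdot(2/r)=1$.

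\paragraph*{Part (b)}
The files are $F_0,F_1,\ldots,F_r$, and the users are the $h$-subsets $e$ of $[r]$. Draw a uniform $(h-1)$-subset $\Sc$ of $[r]$. A user $e\supset\Sc$ is active and asks for the file in $e\setminus\Sc$. All other users ask for $F_0$. If user $e$ stores $\bigoplus_{n\in e}F_n$, it suffices to send $F_0$ and $\bigoplus_{n\in\Sc}F_n$.

Put each active user in $\Ac$ independently with probability $\beta=2/h$, and let $J=\binom r{h-1}$. For $n\in e$ we have $w_e(n)=\beta/J$. For $n\in[r]\setminus e$ we have $w_e(n)=\frac12\beta^2h/J=\beta/J$. Also $w_e(0)=0$. Since $\E|\Ac|=\beta(r-h+1)$ and $K/J=(r-h+1)/h$, Lemma~\ref{lem:acyclic} gives the claim.

\paragraph*{Part (c)}
The files are $F_{\Sc,j}$ with $j\in\Sc\subseteq[K]$. The \emph{regular} files of user $k$ are those $F_{\Sc,j}$ with $k\in\Sc$ and $j\neq k$. There are $\rho=(K-1)2^{K-2}$ of them. For $\Sc\ni k$ put
\[
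\Sc^k=([K]\setminus\Sc)\cup\{k\}.
\]
The map $\Sc\mapsto\Sc^k$ splits the $2^{K-1}$ sets that contain $k$ into $2^{K-2}$ pairs. This pairing is a variant of the one behind the Kneser and hypercube decompositions into induced matchings~\cite{fhs}.

With probability $1-\eta$, where $\eta=1/K^2$, every user asks for a uniformly chosen regular file of its own. With probability $\eta$, a uniform set $\Sc\subseteq[K]$ is drawn. Each $k\in\Sc$ then asks for $F_{\Sc^k,k}$, and the other users behave as before.

User $k$ stores its regular files and the $2^{K-2}$ sums $F_{\Sc,k}\oplus F_{\Sc^k,k}$, which makes $K2^{K-2}=M$ files in total. In the first case nothing is sent. In the second case the server sends $\bigoplus_{j\in\Sc}F_{\Sc,j}$, from which each $k\in\Sc$ obtains $F_{\Sc,k}$ and then $F_{\Sc^k,k}$. Thus $\Rs\leq\eta$.

Consider an uncoded placement in which user $k$ leaves a total of $u_k$ files' worth of its regular files uncached, and put $U=\sum_ku_k$. In the first case, Lemma~\ref{lem:acyclic} with $\Ac=\{k\}$ shows that the conditional average load is at least $u_k/\rho$ for each $k$. It is therefore at least $U/(K\rho)$.

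In the second case take $\Ac=\Sc$. A file $F_{\Bc,j}$ is requested by a member of $\Ac$ only when $\Sc=\Bc^j$, so every weight is at most $2^{-K}$. If this file is regular for $k$, then $k\notin\Bc^j$, and its weight for $k$ is zero. User $k$ has at most $2^{K-2}+u_k$ of memory left for the files that are not regular for it. The conditional average load is thus at least
\[
K/2-2^{-K}(K2^{K-2}+U)=K/4-2^{-K}U.
\]
Since $(1-\eta)/(K\rho)\geq\eta2^{-K}$, the average load is at least $\eta K/4=1/(4K)$.\hfill$\square$

\subsection{Remarks}

\paragraph{On the WTP linear program}
All the lower bounds on $\Ru$ above follow from~\eqref{eq:acyclic} and the cache constraints. In these systems, the value of the linear program of~\cite[Section~III-D]{wtp} therefore exceeds the true optimal load by the stated factors.

\paragraph{On larger uncoded caches}
Fix an integer $c\geq1$ and take $h=c+1$ in part~(b). As $r\to\infty$, the ratio $\Ru(c)/\Rs(1)$ grows at least as a constant, depending on $c$, times $K^{1/(c+1)}$. No constant factor of extra memory removes the gap in general.

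\section{Converse Bound for Arbitrary Cache Placement}
\label{sec:conv}

\subsection{Theorem Statement}

\begin{thm}
\label{thm:main}
For every system $(N,K,M,Q)$,
\begin{equation}
\Ru\leq105\sqrt{K\Rs}.
\label{eq:main}
\end{equation}
\end{thm}

\begin{cor}
\label{cor}
\leavevmode
\begin{enumerate}
\item[(i)] Let $1\leq R\leq K$. The supremum of $\Ru$ over the $K$-user systems with $\Rs\leq R$ lies between $\frac15\sqrt{KR}$ and $105\sqrt{KR}$.
\item[(ii)] Let $N\geq4$ and $K\geq6$. The supremum of $\Ru/\Rs$ over the systems with $N$ files, $K$ users and $\Rs\geq1$ lies between $\frac3{10}\min\{N,\sqrt K\}$ and $\min\{N,105\sqrt K\}$.
\item[(iii)] Let $K\geq2$. The supremum of $\Ru/\Rs$ over the $K$-user systems with $\Rs>0$ lies between $K/4$ and $K$.
\end{enumerate}
\end{cor}

Corollary~\ref{cor} is proved in Appendix~\ref{app:cor}.

The idea behind Theorem~\ref{thm:main} is as follows. The broadcasts for $T$ independent demand vectors carry at most $T\Rs$ files of information on average. Whatever a user decodes from them beyond this common information must be paid for by its cache. An uncoded scheme imitates this by delivering a common pool of files with the MAN scheme and caching other files individually.

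The difficulty is that individually cached files may fill almost the whole cache. The converse has to account for them without losing even a constant factor. We achieve this by choosing $T$ separately for each file and each class of users.

\subsection{Proof of Theorem~\ref{thm:main}}

If $M=0$, then $\Ru=\Rs\leq K$ and the claim holds. Let $M>0$, and fix achievable loads, with arbitrary placement, whose average is $R>0$. We show that for every $\gamma\geq1$,
\begin{equation}
\Ru\leq4K/\gamma+680\gamma R.
\label{eq:goal}
\end{equation}
If $K\geq170R$, the choice $\gamma=\sqrt{K/(170R)}$ gives $\Ru\leq8\sqrt{170KR}\leq105\sqrt{KR}$. Otherwise $\Ru\leq K\leq\sqrt{170KR}$. Letting $R$ decrease to $\Rs$ then proves~\eqref{eq:main}.

\paragraph*{Step 1 (prices)}
Consider the optimal uncoded load as a function of individual cache sizes $(m_1,\ldots,m_K)$. It is finite and nonincreasing, and it is convex by memory sharing. It therefore has a subgradient $-(\theta_1,\ldots,\theta_K)$ at $(M,\ldots,M)$, with all $\theta_k\geq0$. Every uncoded scheme with average load $R'$ and cache sizes $m_k$ satisfies
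\begin{equation}
\Ru\leq R'+\sum_k\theta_k(m_k-M).
\label{eq:price}
\end{equation}

A user with $\theta_k>1/M$ is given no cache and is sent its file separately. It contributes at most $1-\theta_kM<0$ to~\eqref{eq:price}, and we disregard it from now on. A price below $1/(\gamma M)$ is raised to that value, which lowers the term $\theta_k(m_k-M)$ by at most $1/\gamma$. We may thus assume $1/(\gamma M)\leq\theta_k\leq1/M$ for all users, and replace~\eqref{eq:price} by
\begin{equation}
\Ru\leq\Big(R'+\sum_k\theta_km_k\Big)-M\sum_k\theta_k+K/\gamma.
\label{eq:price2}
\end{equation}
We call the quantity in parentheses the \emph{cost} of the scheme.

Put $L=\lfloor\log_2\gamma\rfloor$ and $\tau_j=2^{-j}/M$ for $j\geq0$. The users are partitioned into the classes
\[
\Kc_i=\{k:\tau_i/2<\theta_k\leq\tau_i\},\qquad i\in[0:L].
\]
Below, the index $i$ always ranges over $[0:L]$.

Call user $k$ \emph{frequent} for file $n$ if $P_k(n)\geq\theta_k/4$, and \emph{rare} for $n$ otherwise. Let $\pi_i(n)$ be the probability that file $n$ is demanded by at least one user of $\Kc_i$ that is rare for $n$. Define
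\begin{align*}
a_i(n)&=\pi_i(n)+\sum_{k\in\Kc_i\text{ frequent for }n}\min\{P_k(n),\theta_k\},\\
\alpha_i(n)&=\frac{a_i(n)}{\gamma\tau_i},\qquad\hat\alpha_i(n)=\min\{\alpha_i(n),2\}.
\end{align*}
Since $a_i(n)\leq\sum_{k\in\Kc_i}P_k(n)$, we have
\begin{equation}
\sum_{i,n}a_i(n)\leq K.
\label{eq:mass}
\end{equation}

\paragraph*{Step 2 (an uncoded scheme)}
Fix $y\geq1$, and serve each nonempty class separately. For class $i$, each file $n$ is handled in one of two ways.
\begin{itemize}
\item \emph{Individually.} The users of $\Kc_i$ with $P_k(n)\geq\theta_k$ store $F_n$. The server sends $F_n$ whenever another user of $\Kc_i$ demands it. This adds at most $a_i(n)$ to the cost.
\item \emph{In the pool of the class.} The pooled files are placed and delivered as in Section~\ref{sec:man}, with $p=\min\{1,\gamma/(y|\Kc_i|)\}$. The whole pool adds at most $y|\Kc_i|/\gamma$ to the load. Each pooled file adds at most $p|\Kc_i|\tau_i\leq\gamma\tau_i/y$ to the memory part of the cost.
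\end{itemize}
Taking the better option for every pair $(i,n)$ gives a cost of at most
\[
yK/\gamma+\sum_{i,n}\gamma\tau_i\min\{\alpha_i(n),1/y\}.
\]
We insert this in~\eqref{eq:price2} and average over $y$ with $\Pr[y>v]=v^{-2}$ for $v\geq1$. Then $\E y=2$, and
\[
\psi(\alpha):=\E\min\{\alpha,1/y\}=
\begin{cases}\alpha-\alpha^3/3,&0\leq\alpha\leq1,\\ 2/3,&\alpha\geq1.\end{cases}
\]
We obtain
\begin{equation}
\Ru\leq\frac{3K}\gamma+\sum_{i,n}\gamma\tau_i\psi(\alpha_i(n))-M\sum_k\theta_k.
\label{eq:ach}
\end{equation}

\paragraph*{Step 3 (levels)}
The \emph{level} $\ell(n)$ of file $n$ is the smallest $j\in[0:2L]$ such that
\begin{equation}
\alpha_i(n)\geq2^{1-(j-i)/3}\quad\text{for some }i\leq j.
\label{eq:level}
\end{equation}
If there is no such $j$, we set $\ell(n)=2L$. Whenever $\delta=\ell(n)-i\geq0$, we have
\begin{equation}
\hat\alpha_i(n)\leq2^{(4-\delta)/3}.
\label{eq:small}
\end{equation}
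For $\delta=0$ this holds because $\hat\alpha_i(n)\leq2$. For $\delta\geq1$ it holds because~\eqref{eq:level} fails at $j=\ell(n)-1$. Define
\[
b(n)=\sum_{i\leq\ell(n)}\big(1-e^{-(\ell(n)-i+3)}\big)\gamma\tau_i\hat\alpha_i(n).
\]
The following lemma, proved in Appendix~\ref{app:compare}, compares $b(n)$ with the cost of file $n$ in~\eqref{eq:ach}.

\begin{lem}
\label{lem:compare}
For every file $n$,
\[
\sum_i\gamma\tau_i\psi(\alpha_i(n))\leq b(n)+\frac1\gamma\sum_ia_i(n).
\]
\end{lem}

In view of~\eqref{eq:mass} and~\eqref{eq:ach}, the bound~\eqref{eq:goal} follows once we prove
\begin{equation}
\sum_nb(n)\leq M\sum_k\theta_k+680\gamma R.
\label{eq:converse}
\end{equation}

\paragraph*{Step 4 (the converse)}
We now turn to the given coded scheme, at file length $B$. Number the files so that $\ell(n)$ is nondecreasing.

Let demand vectors arrive at the points of a unit-rate Poisson process on $[0,\infty)$. They are drawn from $Q$, independently of each other and of the files. Let $X^T$ be the list of the broadcasts $X_\dv$ for the arrivals in $[0,T]$, all computed from the same library. Entropies are evaluated for a fixed realization of the arrivals, and $\E$ averages over the arrivals. Put
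\[
T_i(n)=\begin{cases}2(\ell(n)-i+3)/\tau_i,&\ell(n)\geq i,\\0,&\ell(n)<i,\end{cases}
\]
and, for $k\in\Kc_i$,
\begin{align*}
x_i(n)&=I\big(F_n;X^{T_i(n)}\,\big|\,F_{<n}\big),\\
z_k(n)&=I\big(F_n;Z_k\,\big|\,X^{T_i(n)},F_{<n}\big)+\epsilon.
\end{align*}
Thus $x_i(n)\in[0,1]$ is the part of file $n$ supplied by the broadcasts, and $z_k(n)\geq0$ is the part supplied by the cache. The next lemma, proved in Appendix~\ref{app:budget}, bounds their totals.

\begin{lem}
\label{lem:budget}
\leavevmode
\begin{enumerate}
\item[(i)] If user $k\in\Kc_i$ demands file $n$ in some arrival in $[0,T_i(n)]$, then $z_k(n)\geq1-x_i(n)$.
\item[(ii)] For every user, $\sum_nz_k(n)\leq M+N\epsilon$.
\item[(iii)] For every integer $\delta\geq0$,
\[
\sum_i\ \sum_{n:\,\ell(n)=i+\delta}\tau_i\,\E x_i(n)\leq2(\delta+3)(R+\epsilon).
\]
\end{enumerate}
\end{lem}

In part (iii), all classes together are charged for the load $R$ only once. Part (i) leads to the following estimate, proved in Appendix~\ref{app:class}.

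\begin{lem}
\label{lem:class}
If $\delta=\ell(n)-i\geq0$, then
\begin{align*}
\sum_{k\in\Kc_i}\theta_k\,\E z_k(n)\geq{}&\big(1-e^{-(\delta+3)}\big)\gamma\tau_i\hat\alpha_i(n)\\
&-\big(4\gamma\hat\alpha_i(n)+\tfrac12\big)\tau_i\,\E x_i(n).
\end{align*}
\end{lem}

Sum Lemma~\ref{lem:class} over all pairs $(i,n)$ with $\ell(n)\geq i$. Bound the left side by Lemma~\ref{lem:budget}(ii), and the subtracted terms by~\eqref{eq:small} and Lemma~\ref{lem:budget}(iii). This gives
\begin{align*}
\sum_nb(n)\leq{}&(M+N\epsilon)\sum_k\theta_k\\
&+(R+\epsilon)\sum_{\delta=0}^{2L}\big(8\gamma\,2^{(4-\delta)/3}+1\big)(\delta+3).
\end{align*}
We have $\sum_{\delta\geq0}(\delta+3)2^{-\delta/3}<33.2$ and $8\cdot2^{4/3}<20.2$. Also
\[
\sum_{\delta=0}^{2L}(\delta+3)=(2L+1)(L+3)\leq7\cdot2^L\leq7\gamma.
\]
The sum over $\delta$ is therefore below $680\gamma$. The prices, the levels and $b(n)$ do not depend on $B$, so letting $B\to\infty$ proves~\eqref{eq:converse}.\hfill$\square$

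\subsection{Remarks}

\paragraph{On the worst-case load}
Let $\Dc\subseteq[N]^K$ be any set of demand vectors, and measure the load by $\max_{\dv\in\Dc}R_\dv$. The vectors $(R_\dv)_{\dv\in\Dc}$ achievable with uncoded placement form a convex set. By the minimax theorem, the optimal uncoded worst-case load is the supremum of $\Ru$ over the distributions $Q$ on $\Dc$. For each such $Q$, the value $\Rs$ is at most the optimal worst-case load. Hence~\eqref{eq:main} also holds for worst-case loads.

In Theorem~\ref{thm:sep}(a) and~(b), the coded schemes have the stated load for every demand vector in the support. These two parts, and Corollary~\ref{cor}(i) and~(ii), thus carry over as well.

\paragraph{On the scope of the result}
Equal cache sizes are used in Step~1, where they limit the number of classes, and we make no claim for unequal caches. The constant $105$ has not been optimized.

For $R\leq1/K^2$, the largest value of $\Ru$ subject to $\Rs\leq R$ is of order $KR$. This follows from~\eqref{eq:trivial} and the proof of Theorem~\ref{thm:sep}(c), which works for every $\eta\leq1/K^2$. For $1/K^2<R<1$ both upper bounds remain valid, but we have not determined the exact order.

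\section{Conclusion}
\label{sec:end}

We compared the uncoded-placement converse of~\cite{wtp} with the unrestricted optimal load under an arbitrary joint distribution of the demands, for equal files and equal caches. Correlation allows one broadcast file to unlock a different file at each of many coded caches. The resulting gain is of order $\sqrt K$ at a load of one file, even when every individual demand is uniform. The inequality $\Ru\leq105\sqrt{K\Rs}$ shows that, for loads of at least one file, no placement and no delivery can improve on this order.

It remains to determine the order of the gain at intermediate loads below one file, with unequal caches, and when the uncoded caches are larger by a constant factor.

\appendices

\section{Proofs of Lemmas~\ref{lem:acyclic} and~\ref{lem:cut}}
\label{app:basic}

For Lemma~\ref{lem:acyclic}, list the users of $\Ac$ in a uniformly random order $u_1,\ldots,u_s$. By~\eqref{eq:acyclic} and the union bound,
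\[
R_\dv\geq\sum_{i\in[s]}\Big(1-\sum_{j\leq i}m_{u_j,d_{u_i}}\Big).
\]
Of two given users in $\Ac$, each comes first with probability $1/2$. Averaging over the order and then over $(\dv,\Ac)$ gives the claim.

For Lemma~\ref{lem:cut}, let $Z_\Uc=(Z_k:k\in\Uc)$ and $c(n)=I(F_n;Z_\Uc|F_{<n})$. The chain rule gives $\sum_nc(n)\leq|\Uc|M$. Let $\Sc=\{d_k:k\in\Uc\}$. By~\eqref{eq:fano},
\begin{align*}
R_\dv+(|\Uc|+1)\epsilon&\geq H\big((F_n:n\in\Sc)\,\big|\,Z_\Uc\big)\\
&\geq\sum_{n\in\Sc}H(F_n|Z_\Uc,F_{<n})=\sum_{n\in\Sc}\big(1-c(n)\big).
\end{align*}
Let $B\to\infty$ along a subsequence on which $c$ converges.

\section{Proof of Lemma~\ref{lem:compare}}
\label{app:compare}

We omit the argument $n$. The function $\Delta(\alpha)=\min\{\alpha,2\}-\psi(\alpha)$ is nonnegative and nondecreasing. We can write
\begin{equation}
\sum_i\tau_i\psi(\alpha_i)-\frac b\gamma=S_1+S_2-\sum_{i\leq\ell}\tau_i\Delta(\alpha_i),
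\label{eq:split}
\end{equation}
where
\[
S_1=\sum_{i>\ell}\tau_i\psi(\alpha_i),\qquad S_2=\sum_{i\leq\ell}e^{-(\ell-i+3)}\tau_i\hat\alpha_i.
\]

Suppose first that~\eqref{eq:level} holds at $j=\ell$, with the class $i$. Put $\beta=2^{1-(\ell-i)/3}\in(0,2]$, so that $\alpha_i\geq\beta$ and $\tau_i=8\tau_\ell/\beta^3$. For $\beta\leq1$ we have $\Delta(\beta)/\beta^3=1/3$. For $1\leq\beta\leq2$, the ratio $\Delta(\beta)/\beta^3=(\beta-2/3)/\beta^3$ is nonincreasing and ends at $1/6$. Hence
\[
\tau_i\Delta(\alpha_i)\geq\tfrac43\tau_\ell.
\]
On the other hand, $\psi\leq2/3$ and $\hat\alpha\leq2$ give
\[
S_1\leq\tfrac23\tau_\ell,\qquad S_2\leq2e^{-3}\tau_\ell\sum_{\delta\geq0}(2/e)^\delta<0.4\,\tau_\ell.
\]
So~\eqref{eq:split} is negative.

Otherwise $\ell=2L$. Then $S_1=0$, and $e^{-(\ell-i+3)}\leq e^{-(L+3)}\leq1/\gamma$ for every $i$. Since $\gamma\tau_i\hat\alpha_i\leq a_i$, we get $\gamma S_2\leq\sum_ia_i/\gamma$. Multiplying~\eqref{eq:split} by $\gamma$ finishes the proof.

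\section{Proof of Lemma~\ref{lem:budget}}
\label{app:budget}

(i) Let $T=T_i(n)$. The list $X^T$ contains a broadcast from which user $k$ decodes $F_n$. By the chain rule and~\eqref{eq:fano},
\[
x_i(n)+z_k(n)=1-H(F_n|Z_k,X^T,F_{<n})+\epsilon\geq1.
\]

(ii) We have
\[
z_k(n)-\epsilon=H(Z_k|X^{T_i(n)},F_{<n})-H(Z_k|X^{T_i(n)},F_{<n+1}).
\]
Since $T_i(n)$ is nondecreasing in $n$, the subtracted term for $n$ is at least the first term for $n+1$. The sum over $n$ is therefore at most $H(Z_k)\leq M$.

(iii) For $j\geq-1$, let $G_j$ be the collection of files of level at most $j$, and let $\varphi_j(T)=\E\,H(X^T|G_j)$. For $t>0$, the increment $\varphi_j(T+t)-\varphi_j(T)$ is the expected entropy of the broadcasts in $(T,T+t]$, given $G_j$ and the earlier broadcasts.

By~\eqref{eq:fano}, this increment lies in $[0,t(R+\epsilon)]$. It is nonincreasing in $T$, because the arrivals are stationary and conditioning does not increase entropy. Thus $\varphi_j$ is concave with $\varphi_j(0)=0$. It follows that
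\[
E_j(T):=\varphi_j(T)/T
\]
is nonincreasing in $T$ and lies in $[0,R+\epsilon]$.

Fix $\delta$ and put $t_i=2(\delta+3)/\tau_i$, which increases with $i$. The files of level $i+\delta$ are numbered consecutively, and they all have $T_i(n)=t_i$. By the chain rule,
\[
\frac1{t_i}\sum_{n:\,\ell(n)=i+\delta}\E x_i(n)=E_{i+\delta-1}(t_i)-E_{i+\delta}(t_i).
\]
Since $E_{i+\delta}(t_i)\geq E_{i+\delta}(t_{i+1})$, the sum of the right side over $i$ is at most $E_{\delta-1}(t_0)\leq R+\epsilon$. Multiplying by $2(\delta+3)$ gives the claim.

\section{Proof of Lemma~\ref{lem:class}}
\label{app:class}

Fix $i$ and $n$ and omit them from the notation. Put $C=\delta+3\geq3$ and $\bar x=\E x$. Every $k\in\Kc_i$ satisfies $\theta_kT\geq C$ and $\theta_k\leq\tau$.

\paragraph*{Frequent users}
User $k$ demands file $n$ in $[0,T]$ with probability $1-e^{-TP_k}$. By Lemma~\ref{lem:budget}(i) and $z_k\geq0$,
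\[
\E z_k\geq1-e^{-TP_k}-\bar x.
\]
Concavity gives $1-e^{-Cu}\geq(1-e^{-C})\min\{u,1\}$ for $u\geq0$, and we apply this with $u=P_k/\theta_k$. A frequent user also satisfies $\theta_k\leq4\min\{P_k,\theta_k\}$. Hence
\begin{equation}
\theta_k\,\E z_k\geq(1-e^{-C}-4\bar x)\min\{P_k,\theta_k\}.
\label{eq:frequent}
\end{equation}

\paragraph*{Rare users}
Assign each demand vector in which some rare user of the class demands $n$ to the first such user. Let $p_k\leq P_k<\theta_k/4$ be the probability assigned to user $k$, so that $\sum_kp_k=\pi$. The arrivals assigned to different users form independent Poisson processes.

Since $1-e^{-3u}\geq2u$ for $0\leq u\leq1/4$, we have $1-e^{-Tp_k}\geq2p_k/\theta_k$. We can thus choose $T_k'\leq T$ such that the indicator $I_k$ of an arrival assigned to $k$ in $[0,T'_k]$ has mean $2p_k/\theta_k$. The $I_k$ are independent, so $Y=\sum_k\theta_kI_k$ satisfies
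\[
\E Y=2\pi,\qquad\operatorname{Var}Y\leq2\pi\tau.
\]
Lemma~\ref{lem:budget}(i) gives $z_k\geq I_k(1-x)$. Moreover $\operatorname{Var}x\leq\bar x$, because $x\in[0,1]$. By the Cauchy--Schwarz inequality and the inequality of the means,
\begin{align}
\sum_{k\text{ rare}}\theta_k\,\E z_k&\geq\E[Y(1-x)]\nonumber\\
&\geq2\pi(1-\bar x)-\sqrt{2\pi\tau\bar x}\nonumber\\
&\geq\pi-(2\pi+\tau/2)\bar x.
\label{eq:rare}
\end{align}

Adding~\eqref{eq:frequent} over the frequent users to~\eqref{eq:rare} yields
\[
\sum_{k\in\Kc_i}\theta_k\,\E z_k\geq(1-e^{-C})a-(4a+\tau/2)\bar x.
\]
If $\alpha\leq2$, this is the claim, since $a=\gamma\tau\alpha$. If $\alpha>2$, the inequality stays true when its right side is multiplied by $2/\alpha<1$, because its left side is nonnegative. This again implies the claim.

\section{Proof of Corollary~\ref{cor}}
\label{app:cor}

The upper bounds follow from Theorem~\ref{thm:main}, from $\Ru\leq N$, and from~\eqref{eq:trivial}.

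For the lower bounds we may add users that always repeat the demand of an existing user, since they can be given the same cache. We may also add files that nobody demands. The proof of Theorem~\ref{thm:sep}(a) is not affected by either change.

(i) Let $g=\lfloor R\rfloor\geq R/2$, and let $r\geq2$ be the largest integer with $g\binom r2\leq K$. Then $r(r+1)>2K/g$, so
\[
(r-1)^2\geq r(r+1)/6>K/(3g).
\]
Theorem~\ref{thm:sep}(a) gives $\Rs\leq R$ and $\Ru>\sqrt{gK/12}\geq\sqrt{KR}/5$.

(ii) Let $g=1$, and let $r$ be the largest integer with $r\leq N$ and $\binom r2\leq K$. Then $r\geq4$ and $r+1\geq\min\{N,\sqrt K\}$. Theorem~\ref{thm:sep}(a) gives $\Rs=1$ and $\Ru\geq(r-1)/2\geq\frac3{10}(r+1)$.

(iii) Use Theorem~\ref{thm:sep}(c). In that system $\Rs>0$ by~\eqref{eq:trivial}.

\end{document}
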